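# A Handover Proof of Convergence for Decentralized Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams of agents that act on private observations are commonly modeled as decentralized partially observable Markov decision processes (DEC-POMDPs). Bernstein, Amato, Hansen, and Zilberstein (2009) gave a policy iteration algorithm for this model, and their main theorem says that it reaches an $\epsilon$-optimal controller in finitely many iterations. We give a simpler proof. Let the agents follow any policy for a while and then hand control to the current controller. Each iteration allows the handover to occur one step earlier at no cost, and this yields the theorem with a sharp error bound. The proof also covers correlation devices, which were left out of the proof of the original key lemma. The published statement needs two corrections, and we give a counterexample for each. Its stopping test is off by a constant factor. Also, arbitrary changes to the correlation device can prevent convergence, unless the device is backed up along with the agents. The second correction affects neither independent controllers nor the transformations that the original paper proposes.

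## 1. Introduction

Sequential decision problems under uncertainty are often described by Markov decision processes, or by their partially observable extension (POMDPs) when the state is hidden. If several agents share a reward but not their observations, the appropriate model is the DEC-POMDP. Over an infinite horizon, a convenient way to store a policy for such a team is to give each agent a finite-state controller.

Hansen (1998) developed a policy iteration algorithm that improves such a controller for a single agent. Hansen, Bernstein, and Zilberstein (2004) introduced dynamic programming for finite-horizon DEC-POMDPs. Bernstein et al. (2009) combined the two. Their algorithm enlarges the controllers by *exhaustive backups* and then modifies them by *value-preserving transformations*. The agents may also observe a common random signal, produced by a *correlation device*. Later error-bounded algorithms work with distributions over histories (Dibangoye, Mouaddib, & Chaib-draa, 2011; Dibangoye, Buffet, & Charpillet, 2014). For policy iteration with general value-preserving transformations, the original convergence proof is the only one we know.

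That proof compares the algorithm with a second run that performs backups only. It needs three facts: the second run contains optimal finite-horizon policies, the value-preserving order on controllers is transitive, and backups respect this order. Most of the work lies in the third fact. A stochastic map between two controllers is lifted to their backups by a product over observations, and the lifted map is checked by expanding and regrouping the value equations.

Our proof uses none of these facts. It tracks a single number, the best return obtainable by following a fixed policy for $k$ steps and then switching to the controller. A backup lets the controller take over the last of the $k$ steps. A transformation cannot lower the number, because a maximum is at least an average. No stochastic map is carried through a backup, and no value equation is expanded.

The ingredients have precedents. Moving a switching point one step at a time is the hybrid argument familiar from cryptography (Goldwasser & Micali, 1984), and Bagnell, Kakade, Ng, and Schneider (2003) use a similar comparison with a reference policy in single-agent planning. Szer and Charpillet (2006) assign continuation policies to the histories generated by a policy prefix. The distribution over states and histories that such a prefix induces is the statistic studied by Oliehoek (2013) and by Dibangoye, Amato, Buffet, and Charpillet (2016). Replacing a dominated policy by a mixture is the basis of pruning in Hansen et al. (2004). Our contribution is to turn these ideas into a direct convergence proof, and to identify what the correlation device requires.

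Section 2 fixes the model. Section 3 describes the algorithm, with the entire convergence proof in Section 3.4. Section 4 shows that the published statement is false without our two corrections, and Section 5 concludes.

## 2. Formal Model

We first recall the model and the policy representation of Bernstein et al. (2009). We write $\Delta X$ for the set of distributions on a finite set $X$. For $\lambda \in \Delta X$ and $f : X \to \Delta Y$, we write $\lambda f$ for the distribution $\sum_x \lambda(x) f(x)$ on $Y$.

### 2.1 Decentralized POMDPs

A DEC-POMDP has finitely many agents and a finite state set $S$. Agent $i$ has finite sets $A_i$ of actions and $\Omega_i$ of observations. When joint action $\vec a$ is taken in state $s$, the team earns $R(s,\vec a)$, and the next state and joint observation are drawn from $P(s',\vec o \mid s,\vec a)$. Agent $i$ sees only $o_i$. The *return* is the expected sum of rewards, with the reward at time $j = 0,1,\dots$ weighted by $\beta^j$, where $0 \le \beta < 1$. Any two returns differ by at most

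$$L = \frac{\max R - \min R}{1-\beta}.$$

A *deterministic joint policy* $\pi$ gives each agent a map $\pi_i$ from its own observation sequences to its actions. Let $V^\pi(b)$ be its return from the initial distribution $b \in \Delta S$, and let $V^*(b) = \sup_\pi V^\pi(b)$. Private or shared randomness cannot improve on $V^*(b)$, since fixing all the random numbers in advance leaves a deterministic joint policy.

### 2.2 Correlated Joint Controllers

A *correlated joint controller* $C$ has a finite node set $Q_i$ for each agent, and a device with a finite node set $Q_c$ and transition function $\psi : Q_c \to \Delta Q_c$. When agent $i$ is at node $q_i$ and the device is at node $c$, the agent draws an action from $P(a_i \mid q_i,c)$, observes $o_i$, and draws its next node from $P(q_i' \mid q_i,c,a_i,o_i)$. The device draws its next node from $\psi(c)$. All these draws use independent randomness. The controller is *independent* if $|Q_c| = 1$.

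Let $V_C(s,\vec q,c)$ be the return from state $s$, local nodes $\vec q$ and device node $c$. For $\lambda \in \Delta Q_c$, let $V_C(s,\vec q,\lambda)$ be its average over $c \sim \lambda$. A controller is started at its best joint node, so

$$V_C(b) = \max_{\vec q,\,c} \sum_s b(s)\, V_C(s,\vec q,c).$$

We call $C$ *$\epsilon$-optimal* if $V_C(b) \ge V^*(b) - \epsilon$ for every $b$, and so in particular for every initial state.

## 3. Policy Iteration

In this section, we define the two operations on controllers and the algorithm that alternates them. We then prove convergence and apply the result to the transformations used in practice.

### 3.1 Exhaustive Backups

The *exhaustive backup* $\hat C$ keeps all of $C$ and gives agent $i$ a new node for each action $a_i \in A_i$ and each map $\tau : \Omega_i \to Q_i$. This node ignores the device, plays $a_i$, and moves to $\tau(o_i)$ on observing $o_i$. The device is not changed.

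We also consider a variant in which the device is backed up too. An *extended backup* adds the same local nodes and, for each $c \in Q_c$, a new device node that moves to $c$ with probability one. Old local nodes may respond to new device nodes in any way.

Under either kind of backup, the device always moves to an old node, and $\hat C$ behaves exactly like $C$ from any old joint node.

### 3.2 Value-Preserving Transformations

Let $D$ be a controller with node sets $Q_i'$ and $Q_c'$. Replacing $C$ by $D$ is a *value-preserving transformation*, written $C \le D$, if there are maps $f_i : Q_i \to \Delta Q_i'$ and $f_c : Q_c \to \Delta Q_c'$ such that

$$V_C(s,\vec q,c) \le \mathbb E\, V_D(s,\vec r,d) \qquad \text{for all } s,\vec q,c, \tag{1}$$

where the nodes $r_i \sim f_i(q_i)$ and $d \sim f_c(c)$ are drawn independently.

We call the transformation *onto* if each device node of $D$ is the image under $f_c$, with probability one, of some device node of $C$. Every distribution on $Q_c'$ then has the form $\lambda f_c$. This condition places no restriction on the agents' maps $f_i$, and it holds automatically when $D$ is independent.

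### 3.3 Algorithmic Framework

The algorithm is shown in Table 1. With ordinary exhaustive backups, it is that of Bernstein et al. (2009), apart from the constant in the stopping test.

---

Input: Any correlated joint controller $C_0$, and $\epsilon > 0$.

For $t = 1, 2, \dots$

1. Evaluate $C_{t-1}$ and form its backup $\hat C_{t-1}$.
2. Apply any finite sequence of value-preserving transformations to $\hat C_{t-1}$, and call the result $C_t$.
3. If $\beta^t L \le \epsilon$, stop and output $C_t$.

---

Table 1: Policy iteration with the corrected stopping test.

### 3.4 Convergence

Fix an initial distribution $b$ and a deterministic joint policy $\pi$. A *$k$-step handover* to $C$ is a tuple $g$ of maps $g_i : \Omega_i^k \to Q_i$. The agents follow $\pi$ for $k$ steps. Agent $i$, having observed the sequence $h_i$, then enters $C$ at node $g_i(h_i)$, and the device starts at a node drawn from a given distribution $\lambda$, independently of the past. The return is

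$$\mathbb E_\pi\left[\, \sum_{j<k} \beta^j R(s_j,\vec a_j) + \beta^k\, V_C\big(s_k, g(\vec h), \lambda\big) \right], \tag{2}$$

where the expectation is over the first $k$ steps of $\pi$. Let $H_k(C,\lambda)$ be the maximum of (2) over the finitely many handovers $g$.

**Lemma 1** *For all $k \ge 0$ and all device distributions $\lambda$:*

*(a) If $\hat C$ is a backup of $C$ of either kind, with device transition function $\psi$, then $H_k(\hat C,\lambda) \ge H_{k+1}(C,\lambda\psi)$.*

*(b) If $C \le D$, then $H_k(D,\lambda f_c) \ge H_k(C,\lambda)$.*

**Proof:** (a) Let $g$ be a best $(k+1)$-step handover to $C$. After only $k$ steps, send agent $i$ to the new node that plays $\pi_i(h_i)$ and moves to $g_i(h_i o_i)$ on observing $o_i$. The agents then follow $\pi$ for one more step and enter $C$ exactly as $g$ prescribes. The device has made one transition and has been ignored, so its node has distribution $\lambda\psi$ and is independent of the states and observations so far. The return is therefore that of $g$.

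(b) Let $g$ be a best $k$-step handover to $C$. Choose a handover $g'$ to $D$ at random, drawing each entry $g_i'(h_i)$ independently from $f_i(g_i(h_i))$. For every fixed $s$ and $\vec h$, averaging (1) over $c \sim \lambda$ gives

$$\mathbb E_{g'}\, V_D\big(s,g'(\vec h),\lambda f_c\big) \ge V_C\big(s,g(\vec h),\lambda\big).$$

By (2), $g'$ is at least as good as $g$ on average. Hence some outcome of $g'$ is at least as good as $g$. □

Thus a backup moves the handover one step earlier, and a transformation costs nothing. After $t$ iterations, a handover at time $t$ has become a handover at time zero, which is just a choice of starting nodes.

**Theorem 1** *Suppose that either (A) every transformation in the run is onto, or (B) every backup is extended, with the transformations arbitrary. Then for all $t \ge 0$ and $b \in \Delta S$,*

$$V_{C_t}(b) \ge V^*(b) - \beta^t L.$$

*Consequently, for every $\epsilon > 0$, policy iteration stops after finitely many iterations with an $\epsilon$-optimal controller.*

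**Proof:** In case (A), let $H_k(C) = \inf_\lambda H_k(C,\lambda)$, and note that $\lambda f_c$ ranges over all device distributions of $D$. In case (B), let $H_k(C) = \sup_\lambda H_k(C,\lambda)$, and note that $\lambda\psi$ ranges over all device distributions of $C$. Taking the infimum or the supremum, respectively, over $\lambda$ in Lemma 1 gives

$$H_k(\hat C) \ge H_{k+1}(C) \qquad\text{and}\qquad H_k(D) \ge H_k(C)$$

for each backup and each transformation in the run. Therefore

$$V_{C_t}(b) \ge H_0(C_t) \ge H_1(C_{t-1}) \ge \dots \ge H_t(C_0) \ge V^\pi(b) - \beta^t L.$$

The first inequality holds because $V_{C_t}(b)$ uses the best starting nodes. The last holds because any $t$-step handover agrees with $\pi$ for $t$ steps. Taking the supremum over $\pi$ gives the bound. Since $\beta^t L \to 0$, the stopping test is eventually met. □

### 3.5 Efficient Value-Preserving Transformations

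Bernstein et al. (2009) propose two transformations, both computed by linear programming. Each can be applied to a local controller or to the device.

A *controller reduction* finds a node $x$ and a distribution $p$ over the other nodes of the same component, such that replacing $x$ by a draw from $p$ does not lower the expectation of $V_C$, whatever the state and the nodes of the other components. It deletes $x$ and redirects the transitions into $x$ according to $p$.

A *bounded backup* changes the parameters of one node. The requirement is that using the new parameters for one step, and the old ones afterward, yields at least $V_C$ from every state and joint node.

**Theorem 2** *Controller reductions and bounded backups are value-preserving and onto.*

The proof, which plays no part in Theorem 1, is in Appendix A. Case (A) thus covers any combination of these operations on correlated controllers, with the original exhaustive backup. It also covers arbitrary value-preserving transformations of independent controllers.

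## 4. The Need for the Corrections

Theorem 2 of Bernstein et al. (2009) uses the stopping test $\beta^{t+1}\max|R|/(1-\beta) \le \epsilon$, and it assumes neither (A) nor (B). We now show that each of these differences makes the statement false.

Both examples have $0 < \beta < 1$, one state, and one agent with a single observation. Further agents with one action each can be added without effect. There are two actions, $+$ and $-$, with rewards $1$ and $-1$. Thus $V^* = 1/(1-\beta)$ and $L = 2/(1-\beta)$.

### 4.1 The Stopping Test

Let $C_0$ be an independent controller that always plays $-$, and perform no transformations. The best node of $C_t$ plays $+$ for $t$ steps and $-$ afterward. Its loss is exactly $\beta^t L$, so the bound in Theorem 1 is sharp. For $\epsilon = \beta^{t+1}/(1-\beta)$ with $t \ge 1$, the published test stops at iteration $t$, and the loss is $2\epsilon/\beta > \epsilon$.

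Only the constant is at fault. In every problem $L \le 2\max|R|/(1-\beta)$, so under (A) or (B) the published test gives an $\epsilon$-optimal controller when run with parameter $\beta\epsilon/2$.

### 4.2 The Correlation Device

Let the device of $C$ be a fair coin with faces $+$ and $-$, tossed afresh at each step. The agent has a single node $q$, which plays the face shown. Future rewards have mean zero, so $V_C(q,+) = 1$ and $V_C(q,-) = -1$.

An exhaustive backup adds two nodes, each of which plays a fixed action and moves to $q$. Their values are $1$ and $-1$, so no joint node of $\hat C$ has value above $1$. Sending every local node to $q$ and both device nodes to $+$ therefore satisfies (1), and $\hat C \le C$. It follows that $C_t = C$ for all $t$ is a legal run of the published algorithm. Its value stays at $1$, while the optimum is $1/(1-\beta)$. No stopping test can repair this.

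The example also refutes Lemma 1 of Bernstein et al. (2009), which asserts that $C \le D$ implies $\hat C \le \hat D$ and is proved there only without a device. Here $\hat C \le C$, yet the backup of $\hat C$ has a node of value $1+\beta$, and the backup of $C$ has none above $1$.

The cause is that (1) vouches for the new controller only when the coin shows $+$, whereas a backup enters that controller after a fresh toss. Under (A), inequality (1) vouches for every device node. Under (B), the backup can choose the device node at which it enters.

## 5. Conclusion

Convergence of policy iteration for DEC-POMDPs follows from two observations about handing control from a policy to a controller: a backup absorbs one step of the policy, and a transformation does no harm on average. The argument gives the sharp bound $\beta^t L$ and includes the correlation device. We close with two directions in which it may be taken further.

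**Approximate Transformations** If (1) holds only up to an additive error $\delta$, then Lemma 1(b) loses $\beta^k\delta$. If the errors in iteration $j$ total $\delta_j$, the same chain bounds the loss of $C_t$ by $\beta^t L + \sum_{j=1}^t \beta^{t-j}\delta_j$. This suggests pruning more aggressively in early iterations.

**Enlarging the Device** An onto transformation cannot add device nodes. Case (B) permits such transformations, but each extended backup doubles the size of the device. It would be useful to know how few added device nodes suffice.

## Appendix A. Proof of Theorem 2

For completeness, we give the monotonicity argument of Bernstein et al. (2009, Theorems 3 and 4), adding the observation that their maps are onto.

**Theorem 2** *Controller reductions and bounded backups are value-preserving and onto.*

**Proof:** Let the operation take $C$ to $D$. For a bounded backup, let all the maps $f_i$ and $f_c$ be identities. For a reduction, let them send $x$ to $p$ and fix every other node. In both cases $f_c$ fixes each device node of $D$, so it remains only to check (1).

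Let $W$ be the restriction of $V_C$ to the joint nodes of $D$. Define

$$(TU)(s,\vec q,c) = \mathbb E\big[R(s,\vec a) + \beta\, U(s',\vec q\,',c')\big],$$

where the expectation is over one step of $D$ from $(s,\vec q,c)$. The operator $T$ is a monotone contraction with fixed point $V_D$.

For a bounded backup, $TW \ge W$ by definition. For a reduction, a step of $D$ is a step of $C$ followed by replacing $x$ with a draw from $p$. The replacement does not lower the expectation of $V_C$, so again $TW \ge W$. Hence $V_D = \lim_m T^m W \ge W$. With $\vec r$ and $d$ drawn as in (1),

$$V_C(s,\vec q,c) \le \mathbb E\, W(s,\vec r,d) \le \mathbb E\, V_D(s,\vec r,d). \qquad \square$$
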